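# The exact price of an unknown variance in differentially private mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact constant, how accurately an $(\varepsilon,\delta)$-differentially private algorithm can estimate a mean with probability $1-\tau$. The data have only two moments, the mean is arbitrary, and the standard deviation $\sigma$ is an unknown number in a wide range $[1/R,R]$. For fixed $\varepsilon$ and $\delta\le\tau$, the optimal error is $(1+o(1))\,\sigma\sqrt{\Psi/n}$, where
$$\Psi=\max\Big\{2\log\tfrac1\tau,\ \inf_{0<\gamma\le1}\frac{\log\frac1\tau+\gamma D}{1-e^{-\gamma\varepsilon}}\Big\},\qquad D=\min\Big\{\log\tfrac1\delta,\ \log\tfrac{\log R}{\tau}\Big\}.$$
We also prove a non-asymptotic bound that improves the mean estimation theorems of Avella-Medina and Brunel, without a density, a third moment, or knowledge of the variance.

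**Keywords:** Differential privacy, sub-Gaussian deviations, heavy tails, adaptation, exact minimax constants.

## 1. Introduction

Differential privacy [12] limits the influence that one record can have on a published statistic. For heavy tailed data this conflicts with accuracy, because a few records may carry much of the information about the mean. The conflict is sharper when the scale of the data is unknown, since the algorithm must also decide privately which records are large.

In this paper we compute the resulting loss of accuracy for a real mean, as a joint function of the privacy parameters, the confidence level and the uncertainty about the scale.

### 1.1 Motivation

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and variance $\sigma^2$. Without privacy, the best error at confidence $1-\tau$ is
$$(1+o(1))\,\sigma\sqrt{2\log(1/\tau)/n}. \tag{1}$$
Catoni [9] attained it when $\sigma$ is known. Lee and Valiant [15] showed that not knowing $\sigma$ costs nothing.

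Avella-Medina and Brunel [2] sought private versions of such bounds, using the propose-test-release (PTR) method of Dwork and Lei [11]. The optimal rate for their median problem was then found in [18]. For the mean they assume $\rho^3=\mathbb E|X_1-\mu|^3<\infty$ and $n\gtrsim(\rho/\sigma)^6\log(1/\delta)/\varepsilon$. For $\varepsilon\le 1$ and $\delta\le\tau$, their Theorem 10 gives an error of order $\sigma\log(1/\delta)\sqrt{\log(1/\tau)/(\varepsilon^3n)}$. If the data also have a density, their Theorem 11 gives
$$|\tilde\mu-\mu|\le3\sigma\sqrt{\frac{\log(4/\tau)}{2n}}+O\Big(\frac1{\varepsilon^2n^{2/3}}\Big). \tag{2}$$
The first estimator takes $\sigma$ as an input, and the second takes $\sigma$ and $\rho$.

With a known moment bound, the optimal private rate is known up to constants [3, 13]. An unknown scale was treated by Karwa and Vadhan [14] for Gaussian data, and by Bun and Steinke [7] for a mean in a known interval. The closest work is that of Dong and Yi [10], whose estimator has pure privacy, takes no range as input, and adapts to all moments. Its guarantee has unspecified constants and depends on the length of the shortest interval of mass $1/16$, which the variance does not bound from below. They also prove a doubly logarithmic lower bound for empirical means under pure privacy.

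To our knowledge, no private counterpart of the Lee–Valiant theorem was available.

### 1.2 Our contributions

- We find the exact minimax deviation for private mean estimation with unknown variance (Theorem 4). In particular, (1) survives precisely when, asymptotically, $\varepsilon\log(1/\tau)\ge 2.678\ldots\times D$.
- We give a non-asymptotic improvement of (2) (Theorem 3). The leading constant drops from $3/\sqrt2$ to $\sqrt2$, and the remainder drops from $\varepsilon^{-2}n^{-2/3}$ to $(\varepsilon n)^{-2/3}$. The range $R$ enters only the sample size, through $\log^*R$, and some such dependence is necessary (Theorem 5).
- We develop two tools. One is an ordered version of PTR that avoids the factor 2 lost by the exponential mechanism (Theorem 1). The other is a family of low-sensitivity tests between moment classes of unequal scales (Theorem 2).

## 2. Preliminaries

### 2.1 Definitions

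Two vectors are *neighbors* if they differ in at most one coordinate. A random function $\tilde h$ is *$(\varepsilon,\delta)$-private* if
$$\mathbb P[\tilde h(x)\in B]\le e^\varepsilon\,\mathbb P[\tilde h(x')\in B]+\delta$$
for all neighbors $x,x'$ and all Borel sets $B$. The *sensitivity* of a real function is its largest change between neighbors.

We write $[x]_t$ for the projection of $x$ on $[-t,t]$, and $\sigma_p=(\mathbb E|X_1-\mu|^p)^{1/p}$. The number $\log^*R$ counts the applications of $\log_2$ needed to bring $R$ down to at most 1.

Throughout, $0<\delta\le\tau\le1/5$ and $R\ge3$. Let $\mathcal P_R$ be the set of all distributions on $\mathbb R$ with $\sigma\in[1/R,R]$. Other ranges for $\sigma$ reduce to this one by rescaling.

**Definition 1.** The *minimax radius* $r_*$ is the infimum of the numbers $r$ for which some $(\varepsilon,\delta)$-private estimator $\tilde\mu$ satisfies $\mathbb P[|\tilde\mu-\mu|\le r\sigma]\ge1-\tau$ under every distribution in $\mathcal P_R$. Here $\sigma$ is the standard deviation of that distribution.

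Put $\ell=\log(1/\tau)$ and $D=\min\{\log(1/\delta),\ \ell+\log\log R\}$, so that $D\ge\ell$. Define
$$\Gamma_\varepsilon(\ell,D)=\inf_{0<\gamma\le1}\frac{\ell+\gamma D}{1-e^{-\gamma\varepsilon}},\qquad\Psi_\varepsilon(\ell,D)=\max\{2\ell,\Gamma_\varepsilon(\ell,D)\}.$$
Both functions are nondecreasing and homogeneous of degree one in $(\ell,D)$. The map $t\mapsto\Gamma_\varepsilon(t,1)$ is an infimum of increasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Its value at 0 is $1/\varepsilon$. Taking $\gamma=1$, and using the concavity of $1-e^{-x}$, we also get
$$\frac D\varepsilon\le\Gamma_\varepsilon\le\Psi_\varepsilon\le\frac{2D}{1-e^{-\varepsilon}},\qquad\Gamma_\varepsilon\le\Gamma_{\varepsilon/c}\le c\,\Gamma_\varepsilon\quad(c\ge1). \tag{3}$$

### 2.2 Histograms and interior points

We use the Laplace mechanism, basic composition, and two known results. The first is the standard private histogram (see, e.g., [14]).

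**Lemma 1.** Let $\varepsilon\le1$ and $\beta\in(0,1)$. The counts of $J\le\infty$ disjoint bins can be released with $(\varepsilon,\delta)$-privacy so that, with probability at least $1-\beta$, every error is at most $C\varepsilon^{-1}\min\{\log(1/\delta),\log(J/\beta)\}$. Here $C$ is absolute, and only finitely many released counts are nonzero.

*Proof.* Laplace noise of scale $2/\varepsilon$ gives the second bound. For the first, condition this noise to lie in $[-B,B]$, where $B=1+(2/\varepsilon)\log(1/\delta)$, and replace by zero each noisy count that is at most $B$. The noise puts mass at most $\delta/2$ on $[B-1,B]$, so each count is $(\varepsilon/2,\delta/2)$-private. Neighbors differ in at most two counts, empty bins return zero, and all errors are at most $2B$. ∎

An *interior point* of a list is a point between its minimum and its maximum, endpoints included.

**Lemma 2** (Bun, Nissim, Stemmer and Vadhan [6, Theorems 3.4 and 3.2]). Consider lists of $m$ elements of a finite totally ordered set $\mathcal W$, and let $L=\log^*|\mathcal W|$.

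1. If $m\ge18500\,\varepsilon^{-1}2^LL\log(4L/(\beta\varepsilon\delta))$, some $(\varepsilon,\delta)$-private algorithm returns an interior point of every list with probability at least $1-\beta$.
2. For fixed $\varepsilon<1/4$ and $\delta\le1/(50m^2)$, doing so with probability $3/4$ requires $m=\Omega(L)$.

## 3. Ordered propose, test, release

Classical PTR tests a single proposal. We need to test proposals at many scales and release the last one that passes, with nearly the full privacy budget available to each test.

Let $\mathcal Y$ be a totally ordered set of $N$ proposals. Its least element is a default, with score $+\infty$. Every other $y\in\mathcal Y$ has a score $s_y$ of sensitivity at most $\varepsilon$, and it *passes* at $x$ if $s_y(x)\ge0$. Fix $H>0$ and call $y$ *active* at $x$ if $s_y(x)>-H$. Suppose that at most $A$ proposals are active at any $x$, where $A\ge\varepsilon$.

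Given $\eta,\beta\in(0,1)$, set $\xi=\eta\varepsilon/A$ and $\kappa=\xi^{-1/\eta}$, and define
$$L_y(x)=\max\Big\{0,\,-s_y(x),\,\max_{z\succ y}s_z(x)\Big\},\qquad\omega(L)=\min\{e^{-\eta L},\kappa e^{-L}\}.$$
Let $\pi_x$ be the distribution on the active proposals with weights proportional to $\omega(L_y(x))$. The mechanism draws $\tilde y$ from $\pi_x$ with probability $1-\beta$, and uniformly from $\mathcal Y$ otherwise.

**Theorem 1 (Ordered PTR).** Let $\zeta=\kappa e^{\varepsilon-H}$. If $\zeta\le\xi$ and $\zeta\le\max\{\delta/A,\ \varepsilon\beta/N\}$, then $\tilde y$ is $((1+2\eta)\varepsilon,\delta)$-private. Moreover, for all $x$ and $y$,
$$\pi_x(y)\le\kappa\min\{1,e^{s_y(x)}\},\qquad\pi_x(\{z:z\prec y\})\le A\kappa\min\{1,e^{-s_y(x)}\}. \tag{4}$$

This is a variant of the exponential mechanism [17]. The loss $L_y$ is in the spirit of inverse sensitivity [1], and the restriction to active proposals follows the choosing mechanism [4]. The additional ingredient is the pair of slopes in $\omega$. The small slope keeps the normalizing constant stable, so the tail can decay like $e^{-L}$ rather than $e^{-L/2}$.

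Our scores will be built from the following tests.

**Theorem 2 (Tests with unequal scales).** Let $\ell',r>0$ satisfy $mr^2\ge\Psi_\varepsilon(\ell',\ell')$. For all $y\in\mathbb R$ and $\Delta_0,\Delta_1>0$, there is a statistic $S=S_{y,\Delta_0,\Delta_1}$ on $\mathbb R^m$, of sensitivity at most $\varepsilon$, such that for i.i.d. data
$$\begin{aligned}\mathbb E\min\{1,e^{S}\}&\le e^{-\ell'}&&\text{if }\ r^2\,\mathbb EX_1^2\le\Delta_0^2\ \text{ and }\ \mu\le y-\Delta_0,\\ \mathbb E\min\{1,e^{-S}\}&\le e^{-\ell'}&&\text{if }\ r^2\,\mathbb EX_1^2\le\Delta_1^2\ \text{ and }\ \mu\ge y+\Delta_1.\end{aligned}$$

The proof uses Catoni's idea of placing an influence function between logarithms of quadratics [9], and clamps that function as in private simple testing [8]. To reach the exact constant we give the two hypotheses different quadratics and different exponential tilts.

## 4. Estimation of the mean

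### 4.1 A non-asymptotic bound

In this subsection $\varepsilon\le1$ and, for a large absolute constant $C$,
$$n\ge C\,4^{\log^*R}\,\varepsilon^{-1}\log\frac1{\varepsilon\delta}. \tag{5}$$
The dependence on $R$ is very weak: $\log^*R\le5$ for all $R\le2^{65536}$.

**Lemma 3.** Under (5), some $(\varepsilon/3,\delta/3)$-private $\tilde c$ satisfies $\mathbb P[|\tilde c-\mu|>9\sigma]\le\tau/8$ on $\mathcal P_R$.

Given $t_0>0$ and $J\le\infty$, let $K=C_1\varepsilon^{-1}\min\{\log(1/\delta),\log(J/\tau)\}$, where $C_1$ is a large absolute constant. Consider the following estimator.

1. Compute $\tilde c$.
2. Apply Lemma 1, with privacy $(\varepsilon/3,\delta/3)$, to the bins $\{x:2^{j-1}t_0<|x-\tilde c|\le2^jt_0\}$, $1\le j\le J$. Let $t=2^jt_0$ for the last bin whose noisy count exceeds $3K$, or $t=t_0$ if there is none.
3. Release $\tilde\mu=\tilde c+\frac1n\sum_i[X_i-\tilde c]_t+\frac{6t}{\varepsilon n}Z$, where $Z$ is standard Laplace.

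**Theorem 3.** Under (5), this estimator is $(\varepsilon,\delta)$-private. For every distribution in $\mathcal P_R$, each of the following holds with probability at least $1-\tau$, where $C'$ is absolute.

(a) If $J=\infty$ and $t_0=1/R$, then
$$|\tilde\mu-\mu|\le\sigma\sqrt{\frac{2\log(4/\tau)}n}+C'\inf_{p\ge2}\sigma_p\Big(\frac{\log(1/\delta)}{\varepsilon n}\Big)^{1-1/p}.$$

(b) If $J=\lceil\log_2(10R^2)\rceil$ and $t_0=\sqrt{n/K}/R$, then $|\tilde\mu-\mu|\le C'\sigma\sqrt{D/(\varepsilon n)}$.

Taking $p=3$ in (a) gives the announced improvement of (2).

### 4.2 The exact constant

**Theorem 4 (Main theorem).** Fix any $\varepsilon>0$. Along every sequence of parameters with $\delta\le\tau\le1/5$, $\delta\to0$, $R\to\infty$ and $4^{\log^*R}\log(1/\delta)=o(n)$,
$$n\,r_*^2=(1+o(1))\,\Psi_\varepsilon(\ell,D).$$
The lower bound already holds for mixtures of at most two Gaussian distributions.

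Three special cases explain the formula.

**Corollary 1.** In the setting of Theorem 4, the following hold.

1. If $\tau$ is fixed, then $nr_*^2\sim\varepsilon^{-1}\min\{\log(1/\delta),\log\log R\}$.
2. If $\log\log R=o(\ell)$ and $\varepsilon\le5/4$, then $nr_*^2\sim2\log(1/\tau)/(1-e^{-\varepsilon})$.
3. Let $\varepsilon_*=2.678\ldots$ be the root larger than 1 of $x=1+\log(2x)$. Then $\Psi_\varepsilon(\ell,D)$ equals its non-private value $2\ell$ if and only if $\varepsilon\ell\ge\varepsilon_*D$.

By the first case, an error of order $\sigma/\sqrt n$ cannot be guaranteed uniformly over the scale, even at constant confidence. The same case shows that $\log(1/\delta)$ cannot be removed from Theorem 3(a).

We now describe the estimator behind Theorem 4. Fix $\eta\in(0,1/10)$ and set
$$\ell'=\ell+\eta D,\qquad H=(1+\eta)D,\qquad\Psi'=\Psi_\varepsilon(\ell',H),\qquad k=\lceil\Psi'/\eta\rceil.$$
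Reserve $\lfloor\eta n\rfloor$ observations. Divide the others into $k$ blocks of the largest possible common size $b$, and let $m=kb$ and $r^2=\eta(1+2\eta)/b$. Note that $mr^2\ge\Psi'\ge D/\varepsilon$.

*Pilot.* Apply Theorem 3(b) to the reserved observations, with parameters $(\min\{\varepsilon,1\},\delta/2,\tau/2)$. With probability at least $1-\tau/2$ its error is at most $Mr\sigma$, for a constant $M=M(\varepsilon,\eta)\ge1$. Subtract the pilot from the other $m$ observations, and call their block means $\bar x_1,\dots,\bar x_k$.

*Propose.* Let $\mathcal G=\{(1+\eta/M)^j:j\in\mathbb Z\}$. The proposals are the default 0 and the numbers $\pm y$ with $y\in\mathcal G\cap[\eta r/R,MrR]$. Order them by absolute value, breaking ties by sign.

*Test.* Let $\Lambda=(M+\eta^{-2})/\eta$ and $\mathcal G_y=\mathcal G\cap[y/\Lambda,\Lambda y]$. For $y>0$ define
$$g_y(x)=\varepsilon\,\#\{j:\bar x_j\in[y,\Lambda y]\}-H,\qquad s_y=\min\Big\{g_y,\ \max_{\Delta_1\in\mathcal G_y}\min_{\Delta_0\in\mathcal G_y}S_{y,\Delta_0,\Delta_1}\Big\},$$
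and put $s_{-y}(x)=s_y(-x)$. Theorem 2 applies because $H\ge\ell'$.

*Release.* Run ordered PTR with $\beta=\tau/4$, and add its output to the pilot.

Block means also appear in [2], where their median is released. Here they serve only to keep the number of active proposals small.

### 4.3 The range cannot be removed

**Theorem 5.** There is an absolute constant $c>0$ such that, if $\varepsilon\le1$, $\delta\le c/n^2$ and $r_*<1$, then $n\ge c\log^*R$.

## 5. Conclusion

Adaptation to the variance is free without privacy. With privacy, the optimal deviation depends on $\delta$ and on the range of scales through the single quantity $D$, and Theorem 4 gives this dependence exactly.

The exact result is asymptotic, with $\varepsilon$ fixed and $\delta\le\tau$. The case $\tau<\delta$ and the multivariate case remain open. Theorems 3(a) and 4 use different estimators, and we have not shown that one estimator satisfies both. There is also a gap between $\log^*R$ and $4^{\log^*R}$ in the required sample size.

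## 6. Proofs

### 6.1 Proof of Theorem 1

Let $W_y(x)=\omega(L_y(x))\mathbf 1\{y\text{ active at }x\}$ and $Z(x)=\sum_yW_y(x)$. The last passing proposal is active and has loss 0, so $Z(x)\ge1$. Hence $\pi_x(y)\le\kappa e^{-L_y(x)}$, and (4) follows from the definition of $L_y$.

Each $L_y$ has sensitivity at most $\varepsilon$. The function $\log\omega$ is 1-Lipschitz. Also $e^{-\eta L}\le\omega(L)+\xi$ for $L\ge0$, because $e^{-\eta L}>\xi$ forces $\kappa e^{-L}>1$.

Let $x,x'$ be neighbors and let $y$ be active at $x$. We claim that
$$W_y(x)\le e^\varepsilon W_y(x')+\zeta,\qquad W_y(x)\le e^{\eta\varepsilon}(W_y(x')+\xi).$$
If $y$ is active at $x'$, these follow from the two properties of $\omega$. Otherwise $s_y(x)\le\varepsilon-H$, so $W_y(x)\le\zeta\le\xi$.

Summing the second inequality gives $Z(x)\le e^{\eta\varepsilon}(Z(x')+\eta\varepsilon)\le e^{2\eta\varepsilon}Z(x')$. The same holds with $x$ and $x'$ exchanged. With $\varepsilon'=(1+2\eta)\varepsilon$, the first inequality now yields
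$$\pi_x(y)\le e^{\varepsilon'}\pi_{x'}(y)+\zeta\,\mathbf 1\{y\text{ active at }x\}.$$
If $\zeta\le\delta/A$, summing over $y$ proves privacy, and mixing with the uniform distribution preserves it. If $\zeta\le\varepsilon\beta/N$, then $\zeta+\beta/N\le e^{\varepsilon'}\beta/N$, so the mixture is $(\varepsilon',0)$-private. ∎

### 6.2 Proof of Theorem 2

By reflection we may assume $\theta:=\Delta_0/(\Delta_0+\Delta_1)\le1/2$. If $\Gamma_\varepsilon(1,1)<2$, then (3) lets us decrease $\varepsilon$ until $\Gamma_\varepsilon(1,1)=2$, without changing $\Psi_\varepsilon(1,1)$. So we may assume
$$a:=1/\Gamma_\varepsilon(1,1)\le1/2,\qquad mr^2a\ge\ell'.$$
For $\gamma\in[1/2,1]$ put $u=\theta(1+\gamma)a$ and $w=(1-\theta)(1+\gamma)a<1$, and let
$$F(t)=1+\frac1\gamma\Big(t+\frac{t^2}{4u}\Big),\qquad G(t)=1-t+\frac{t^2}{4w}.$$
Their minima are $1-u/\gamma$ and $1-w$. We will find $\gamma$ such that $u<\gamma$ and
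$$\text{(I)}\ \ G^{-1/\gamma}\le F\text{ on }\mathbb R,\qquad\quad\text{(II)}\ \ (1-u/\gamma)^\gamma(1-w)\ge e^{-\gamma\varepsilon}.$$

**Step 1: these conditions suffice.** Let $h=\max\{\log(1-u/\gamma),-\gamma^{-1}\log G\}$. By (I), $e^h\le F$, and by definition $e^{-\gamma h}\le G$. By (II), $\sup h-\inf h\le\varepsilon$. Put $v_i=\Delta_i/r$ and $\lambda=2r(u+w)/(v_0+v_1)$, and define
$$S(x)=\sum_{i=1}^mh(\lambda x_i)-\ell'-\frac m\gamma\Big(\lambda(y-\Delta_0)+\frac{\lambda^2v_0^2}{4u}\Big).$$
This statistic has sensitivity at most $\varepsilon$. Under the first hypothesis, $e^h\le F$ and $1+x\le e^x$ give $\mathbb Ee^S\le e^{-\ell'}$.

Under the second hypothesis, use $e^{-\gamma h}\le G$ and $v_0^2/u+v_1^2/w=(v_0+v_1)^2/(u+w)$ to get
$$\log\mathbb Ee^{-\gamma S}\le\gamma\ell'-m\lambda r(v_0+v_1)+\frac{m\lambda^2(v_0+v_1)^2}{4(u+w)}=\gamma\ell'-mr^2(1+\gamma)a\le-\ell'.$$
Since $\min\{1,e^{-S}\}\le e^{-\gamma S}$, both claims follow.

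**Step 2: a criterion for (I).** Let $g=1/G(t)-1$. The identity
$$G(t)\Big(1+t+\frac{t^2}{4(1-w)}\Big)=1+\frac{t^2(t+2-4w)^2}{16w(1-w)}$$
shows that $g\le t+t^2/(4(1-w))$. When $\gamma=1$ we have $u+w=2a\le1$, so (I) holds in that case.

Now suppose $w\ge1/2$. With $\chi=1-t/(4w)$ we have $g=t\chi/G$ and
$$G=1-4w\chi+4w\chi^2\ge4(\sqrt w-w)|\chi|.$$
Therefore
$$g^2\le\frac{(1+w^{-1/2})^2\,t^2}{16(1-w)^2}\le\frac{3t^2}{8(1-w)^2}.$$
Bernoulli's inequality with exponent $1/\gamma-1\in[0,1]$, multiplied by $1+g$, gives $(1+g)^{1/\gamma}\le1+(g+(1-\gamma)g^2)/\gamma$. Thus (I) holds if
$$w\ge\frac12\quad\text{and}\quad\frac u{1-w}+\frac32\cdot\frac{(1-\gamma)u}{(1-w)^2}\le1. \tag{6}$$

**Step 3: the choice of $\gamma$.** For $\gamma=1$ we have $u<1$, and (II) reads
$$4a^2\theta(1-\theta)\ge2a-1+e^{-\varepsilon}. \tag{7}$$
The derivative of $\gamma\mapsto(1+\gamma)/(1-e^{-\gamma\varepsilon})$ has the sign of $e^{\gamma\varepsilon}-1-\varepsilon-\gamma\varepsilon$, which increases with $\gamma$. If $e^\varepsilon\le1+2\varepsilon$, the minimum is at $\gamma=1$. The right side of (7) then vanishes, and we are done.

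Otherwise the minimum is at $\gamma_0=z/\varepsilon$, where $z\in(0,\varepsilon)$ solves $e^z=1+\varepsilon+z$. Put $V=e^{-z}$ and $d=\varepsilon-z$. Then
$$(1+\gamma_0)a=1-V,\qquad a=\varepsilon V,\qquad1/a=2+(1-d)/\varepsilon.$$
Since $a\le1/2$, we have $d\le1$. Consequently
$$\frac{1-\gamma_0}V=\frac da=2d+(1-d)\frac d\varepsilon\le2. \tag{8}$$
Also $e^z>1+2z$ forces $z>1$. Hence $V<1/3$, $\gamma_0=z/(z+d)>1/2$, and $\theta_0:=1/(2(\varepsilon+z))<1/4$.

*If $\theta\ge\theta_0$, take $\gamma=1$.* The left side of (7) is at least $3a^2\theta_0\ge3aV/4$. The right side equals $V(d-1+e^{-d})$. By convexity on $[0,1]$ and by (8), it is at most $Vd/e\le2aV/e$. Since $2/e<3/4$, (7) holds.

*If $\theta<\theta_0$, take $\gamma=\gamma_0$.* Since $1-V=(\varepsilon+z)V$, we have $u\le V/2<1/6$ and $1-w=V+u<1/2$. So $u/(1-w)\le1/3$ and $u/(1-w)^2\le2/(9V)$. By (8), the sum in (6) is at most $1/3+2/3$, which proves (I). Finally,
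$$(1-u/\gamma)^\gamma(1-w)\ge(1-2u)(1+3u)V\ge V=e^{-\gamma\varepsilon},$$
which is (II). ∎

### 6.3 Proof of Lemma 3

As in [14], we find a scale from differences of observations and then locate a heavy bin. The two steps use disjoint halves of the data, and each is run with privacy $(\varepsilon/3,\delta/3)$.

Let $\mathcal W=\{2^j/R:0\le j\le\lceil\log_2(4R^2)\rceil\}$. From the first half, form $m=\lfloor n/4\rfloor$ independent differences $d_i=|X_{2i}-X_{2i-1}|$. Round each up to $\mathcal W$, sending larger values to $\max\mathcal W$. Discard the $\lfloor m/3\rfloor$ smallest and the $\lfloor m/3\rfloor$ largest. Changing one observation replaces at most one element of the remaining multiset. Apply Lemma 2(1) to this multiset, in random order and with $\beta=\tau/16$, and call the output $\tilde w$. Condition (5) provides enough points.

Chebyshev's inequality gives $\mathbb P[d_1>4\sigma]\le1/8$, so a rounded difference exceeds $8\sigma$ with probability at most $1/8$. Let $w_0$ be the least element of $\mathcal W$ with $\mathbb P[d_1\le w_0]\ge1/4$. A rounded difference is below $w_0$ with probability less than $1/4$. By Hoeffding's inequality, all retained values lie in $[w_0,8\sigma]$ except with probability $e^{-\Omega(n)}$. Any interior point then lies there too.

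Condition on such a value of $\tilde w$. Some interval of length $2\tilde w$ has mass at least $1/4$, so some bin $[j\tilde w,(j+1)\tilde w)$, $j\in\mathbb Z$, has mass at least $1/12$. Apply Lemma 1 to these bins and the $m'$ observations of the second half. By (5), its errors are at most $m'/200$. Let $\tilde c$ be the midpoint of a bin with the largest noisy count.

Except with probability $e^{-\Omega(n)}$, the heavy bin holds at least $m'/15$ points, and at most $m'/20$ points lie farther than $5\sigma$ from $\mu$. The selected bin then holds at least $m'/15-m'/100>m'/20$ points. So it meets $[\mu-5\sigma,\mu+5\sigma]$, and $|\tilde c-\mu|\le9\sigma$. By (5), the exceptional probabilities sum to at most $\tau/8$. ∎

### 6.4 Proof of Theorem 3

Privacy follows by composition. Choose $C_1$ so that $K\ge3\varepsilon^{-1}\log(8/\tau)$ and the histogram errors are at most $K$ with probability $1-\tau/8$. By (5), $K\le n$.

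As in [16], we compare the random truncation with a deterministic one. Fix $p\ge2$ with $\sigma_p<\infty$, and set $T=\sigma_p(n/K)^{1/p}\ge\sigma$. We will use only that
$$t_0\le T\quad\text{and}\quad10T\le2^Jt_0.$$
This holds for every $p$ in case (a), and for $p=2$ in case (b).

Let $Y_i=X_i-\mu$, and call $i$ *regular* if $|Y_i|\le T$. The moment bound gives $\mathbb P[|Y_1|>T]\le K/n$ and $|\mathbb E[Y_1]_T|\le KT/n$. The variance of $[Y_1]_T$ is at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-\tau/2$,
$$\Big|\frac1n\sum_i[Y_i]_T\Big|\le\sigma\sqrt{\frac{2\log(4/\tau)}n}+\frac{2KT}n. \tag{9}$$
Each of the following events fails with probability at most $\tau/8$:

- $|\tilde c-\mu|\le9\sigma$;
- all histogram errors are at most $K$;
- at most $2K$ indices are irregular (by Chernoff's bound);
- $|Z|\le\log(8/\tau)$.

Assume that they all hold. Regular points are within $10T$ of $\tilde c$. A selected bin holds more than $2K$ points, hence a regular one. Thus $t\le20T$, and this also holds if $t=t_0$. The noise term is therefore at most $40KT/n$.

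Consider $e_i=|\tilde c+[X_i-\tilde c]_t-\mu-[Y_i]_T|$. For irregular $i$, $e_i\le30T$. For regular $i$, $e_i=(|X_i-\tilde c|-t)_+$. This vanishes unless $X_i$ lies in a bin $j$ with $t<2^jt_0\le20T$, and then it is at most $2^jt_0$. Each such bin holds at most $4K$ points. Summing the geometric series,
$$\sum_ie_i\le60KT+160KT.$$
Together with (9), this gives
$$|\tilde\mu-\mu|\le\sigma\sqrt{2\log(4/\tau)/n}+262\,\sigma_p(K/n)^{1-1/p}.$$
For (a), choose $p$ within a factor 2 of the infimum. For (b), note that $K=O(D/\varepsilon)$. ∎

### 6.5 Proof of Theorem 4: upper bound

Here and in the next subsection, implied constants depend only on $\varepsilon$ and $\eta$. The assumptions give $D\to\infty$ and $D=o(n)$. Hence $k=O(D)$, $r\to0$ and
$$nr^2=(1+o(1))\frac{1+2\eta}{1-\eta}\,\Psi'. \tag{10}$$

**Privacy.** Every score has sensitivity at most $\varepsilon$. A nonzero proposal can be active only if its window contains a block mean, and each block mean lies in $O(1)$ windows. So we may take $A=O(D)$, which gives $\kappa=D^{O(1)}$. Also $N=O(\log R)$, and
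$$\zeta=D^{O(1)}e^{-\eta D}\max\{\delta,\ \tau/\log R\}.$$
The conditions of Theorem 1 therefore hold eventually. The two stages use disjoint data, so the estimator is $((1+2\eta)\varepsilon,\delta)$-private.

**Two bounds on the scores.** Condition on a successful pilot. From now on $X_i$ and $\mu$ refer to the recentered data, so $|\mu|\le Mr\sigma$. Let $\Delta$ be the least element of $\mathcal G$ with $\Delta^2\ge r^2\,\mathbb EX_1^2$. Then
$$r\sigma\le\Delta\le(1+\eta+o(1))\,r\sigma,\qquad|\mu|\le M\Delta. \tag{11}$$
We claim that every proposal $y\ge\eta\Delta$ satisfies
$$\mathbb E\min\{1,e^{s_y}\}=O(e^{-\ell'})\quad\text{if }y\ge\mu+\Delta, \tag{12}$$
$$\mathbb E\min\{1,e^{-s_y}\}=O(e^{-\ell'})\quad\text{if }y\le\mu-\Delta. \tag{13}$$

For (12), we find $\Delta_0\in\mathcal G_y$ for which the first hypothesis of Theorem 2 holds. If $\Delta\ge y/\Lambda$, take $\Delta_0=\Delta$. Otherwise take $\Delta_0=\min\mathcal G_y$, which satisfies $\Delta_0\ge\Delta$ and $\mu+\Delta_0\le(M+2)y/\Lambda\le y$. Summing the bound of Theorem 2 over the $O(1)$ values of $\Delta_1$ proves (12).

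For (13), we have $\eta\Delta\le y\le M\Delta$, so $\Delta\in\mathcal G_y$. Taking $\Delta_1=\Delta$ and summing over $\Delta_0$ controls the second term in $s_y$. It remains to control $g_y$.

The window $[y,\Lambda y]$ contains $[\mu-r\sigma,\ \mu+\eta^{-2}r\sigma]$. By the inequalities of Cantelli and Chebyshev, a block mean falls in it with probability at least
$$\frac{br^2}{1+br^2}-\frac{\eta^4}{br^2}\ge\frac{\eta+2\eta^2}{1+\eta+2\eta^2}-\eta^3\ge\eta.$$
The count in $g_y$ is thus binomial with mean at least $k\eta\ge\Gamma_\varepsilon(\ell',H)$. If $\gamma$ attains the infimum defining $\Gamma_\varepsilon(\ell',H)$, then
$$\mathbb E\min\{1,e^{-g_y}\}\le\mathbb Ee^{-\gamma g_y}\le\exp\big(\gamma H-k\eta(1-e^{-\gamma\varepsilon})\big)\le e^{-\ell'}.$$
This proves (13).

**Accuracy.** Suppose $\tilde y$ is drawn from $\pi_X$. By Chebyshev's inequality, except with probability $e^{-\ell'}$, all block means have absolute value at most $\Delta(M+\sqrt{ke^{\ell'}/\eta})$. No proposal of larger absolute value is then active. Only $O(D)$ proposals have absolute value between $\eta\Delta$ and this bound. Apply (4) and (12) to these, using $-X$ for the negative ones. Except with probability $D^{O(1)}e^{-\ell'}=o(\tau)$, we get
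$$\min\{-\eta\Delta,\mu-\Delta\}<\tilde y<\max\{\eta\Delta,\mu+\Delta\}. \tag{14}$$
If $|\mu|\le(1+2\eta)\Delta$, then (14) implies $|\tilde y-\mu|\le(1+3\eta)\Delta$.

Otherwise assume $\mu>(1+2\eta)\Delta$, the negative case being symmetric. Let $y^*$ be the largest element of $\mathcal G$ not exceeding $\mu-\Delta$. Then
$$y^*\ge\mu-\Delta-\eta\mu/M\ge\mu-(1+\eta)\Delta\ge\eta\Delta.$$
So $y^*\in[\eta r/R,MrR]$, and it is a proposal. By (4) and (13), $|\tilde y|\ge y^*$ except with probability $o(\tau)$. By (14), such a $\tilde y$ is positive, so $y^*\le\tilde y<\mu+\Delta$. Again $|\tilde y-\mu|\le(1+3\eta)\Delta$.

The pilot, the uniform draw and the events above have total failure probability at most $\tau/2+\tau/4+o(\tau)\le\tau$.

**Letting $\eta\to0$.** Run the construction with $\varepsilon/(1+2\eta)$ in place of $\varepsilon$. It is then $(\varepsilon,\delta)$-private, and by (3), $\Psi'$ grows by a factor of at most $1+2\eta$. From (10), (11) and homogeneity,
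$$nr_*^2\le(1+C\eta+o(1))\,D\,\Psi_\varepsilon(\ell/D+\eta,1)$$
for an absolute constant $C$. The function $\Psi_\varepsilon(\cdot,1)$ is uniformly continuous on $[0,2]$ and at least $1/\varepsilon$. Letting $\eta\to0$ gives $\limsup nr_*^2/\Psi_\varepsilon(\ell,D)\le1$. ∎

### 6.6 Proof of Theorem 4: lower bound

Let $\tilde\mu$ achieve radius $r$ in Definition 1. For any $r'>r$, its sign distinguishes $\mathcal N(r',1)$ from $\mathcal N(-r',1)$ with both errors at most $\tau$. By the Neyman–Pearson lemma, $\Phi(-r'\sqrt n)\le\tau$, where $\Phi$ is the standard Gaussian cdf. Hence
$$nr^2\ge2\ell-O(1+\log\ell)=2\ell-o(D).$$
By (3), it remains to show that $nr^2\ge(1-o(1))\Gamma_\varepsilon(\ell,D)$.

Fix $\eta\in(0,1/10)$, and let $q=(1-\eta)\Gamma_\varepsilon(\ell,D)$ and $p=q/n\to0$. Suppose, for a contradiction, that $r\le(1-2\eta)\sqrt p$ along a subsequence.

**A scale that is rarely reported.** We start from a packing of scales, as in [10]. Let $J=\lfloor\log R/\log(3/\eta)\rfloor$ and $t_j=(3/\eta)^j/(R\sqrt p)$ for $1\le j\le J$. Let $Q_j$ be the law of $G+t_jB$, where $G\sim\mathcal N(0,R^{-2})$ and $B\sim\mathrm{Bernoulli}(p)$ are independent.

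The mean of $Q_j$ is $pt_j$. Its standard deviation lies between $1/R$ and $(1+\eta)\sqrt p\,t_j\le R$. So under $Q_j$, with probability at least $1-\tau$,
$$\tilde\mu\in I_j:=[\eta pt_j,\ 2pt_j].$$
The intervals $I_j$ are disjoint from one another and from $[-r/R,r/R]$. Under $\mathcal N(0,R^{-2})$, one of them therefore contains $\tilde\mu$ with probability at most $\tau/J$. Fix this index $j$.

**Two consequences of privacy.** Under $Q_j$, let $K=\sum_iB_i$ and $f_k=\mathbb P[\tilde\mu\in I_j\mid K=k]$. The samples given $K=k$ and $K=k+1$ can be coupled to be neighbors. With $\delta'=\delta/(e^\varepsilon-1)$, privacy gives
$$f_{k+1}+\delta'\le e^\varepsilon(f_k+\delta'),\qquad1-f_k+\delta'\le e^\varepsilon(1-f_{k+1}+\delta').$$
Now $f_0+\delta'\le\tau/J+\delta'=O(e^{-D})$. By the first inequality, there is an integer $k_0=D/\varepsilon-O(1)$ such that $f_k\le1/2$ for all $k\le k_0$. By the second, $1-f_k+\delta'\ge\frac12e^{-\varepsilon(k-k_0)_+}$ for all $k$. Average over $K$, and use $\mathbb E[1-f_K]\le\tau$ and $\delta\le\tau$. This gives
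$$-\log\mathbb Ee^{-\varepsilon(K-k_0)_+}\ge\ell-O(1). \tag{15}$$

**The contradiction.** If $q\le k_0$, then $\mathbb P[K\le k_0]\ge1/2$, because a binomial median is at most the ceiling of the mean. This gives $\tau\ge1/4$, which is false. Hence $q>k_0$, that is,
$$(1-\eta)\,\Gamma_\varepsilon(\ell/D,1)>(1-o(1))/\varepsilon.$$
By continuity of $\Gamma_\varepsilon(\cdot,1)$ at 0, the ratio $\ell/D$ stays bounded away from zero.

Let $q'=\max\{k_0,qe^{-\varepsilon}\}$, and write $q'=qe^{-\gamma\varepsilon}$ with $\gamma\in(0,1]$. Either $\gamma=1$ or $q'=k_0$, so $q'-k_0=\gamma(q'-k_0)$. For $K'\sim\mathrm{Bin}(n,q'/n)$ we have
$$\mathrm{KL}(K'\,\|\,K)\le-\gamma\varepsilon q'+\frac{q-q'}{1-p},\qquad\mathbb E(K'-k_0)_+\le\gamma(q'-k_0)+\sqrt{q'}.$$
Changing measure and applying Jensen's inequality,
$$\begin{aligned}-\log\mathbb Ee^{-\varepsilon(K-k_0)_+}&\le\mathrm{KL}(K'\,\|\,K)+\varepsilon\,\mathbb E(K'-k_0)_+\\&\le q(1-e^{-\gamma\varepsilon})-\gamma\varepsilon k_0+o(D)\\&\le(1-\eta)(\ell+\gamma D)-\gamma D+o(D)\\&\le(1-\eta)\ell+o(D).\end{aligned}$$
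This contradicts (15), since $\ell/D$ is bounded below and $D\to\infty$. Thus $nr^2>(1-2\eta)^2(1-\eta)\Gamma_\varepsilon(\ell,D)$ eventually, and $\eta$ was arbitrary. ∎

### 6.7 Proof of Corollary 1

The first claim follows from continuity and $\Psi_\varepsilon(0,1)=1/\varepsilon$. In the second, $D\sim\ell$ and $e^\varepsilon\le1+2\varepsilon$, so Step 3 of Section 6.2 gives $\Psi_\varepsilon(1,1)=2/(1-e^{-\varepsilon})$.

For the third, $\Gamma_\varepsilon(\ell,D)\le2\ell$ holds if and only if $zD/(\varepsilon\ell)\le1-2e^{-z}$ for some $z\in(0,\varepsilon]$. The concave function $1-2e^{-z}$ has the tangent line $z/\varepsilon_*$ at $z=\varepsilon_*-1$. So $\varepsilon\ell\ge\varepsilon_*D$ is necessary. It is also sufficient, because it implies $\varepsilon\ge\varepsilon_*$, which makes the tangency point admissible. ∎

### 6.8 Proof of Theorem 5

We adapt the digit embedding of [6] to turn an estimator of radius 1 into an interior point algorithm. We may assume that $R$ is large. Let $b=10^4$, $J=\lfloor\log_bR\rfloor$ and $m=20n$.

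Given $a_1,\dots,a_m\in\{1,\dots,J\}$, draw $U$ uniformly in $[0,1]$, and let $y_i$ be $U$ truncated after $a_i$ digits in base $b$. Draw $n$ of the $y_i$ with replacement, add independent $\mathcal N(0,R^{-2})$ noise, and compute $\tilde\mu$. Return the element of $\{1,\dots,J\}$ nearest to $-\log_b|\tilde\mu-U|$.

*Accuracy.* Let $a_-=\min_ia_i$ and $a_+=\max_ia_i$. Given $U$, the sampled distribution has $|\mu-U|\le b^{-a_-}$ and $1/R\le\sigma\le2b^{-a_-}$. Hence $|\tilde\mu-U|\le3b^{-a_-}$ with probability at least $4/5$. Given its first $a_+$ digits, $U$ is independent of $\tilde\mu$ and uniform on an interval of length $b^{-a_+}$. Hence $|\tilde\mu-U|\ge b^{-a_+}/50$ with probability at least $24/25$. Since $\log_b50<1/2$, the output lies in $[a_-,a_+]$ with probability at least $3/4$.

*Privacy.* Fix two neighboring lists and an event, and let $P$ and $P'$ be its probabilities under the two lists. The changed index is drawn $K\sim\mathrm{Bin}(n,1/m)$ times. Let $P_0$ be the common probability of the event given $K=0$. Iterating $(1,\delta)$-privacy gives
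$$P\le(P_0+\delta)\,\mathbb Ee^K,\qquad P'\ge P_0\,\mathbb Ee^{-K}-\delta.$$
Since $\mathbb Ee^K\le e^{(e-1)/20}$ and $\mathbb Ee^{-K}\ge e^{-1/20}$, the algorithm is $(e/20,3\delta)$-private. For small $c$, Lemma 2(2) gives $20n=\Omega(\log^*J)=\Omega(\log^*R)$. ∎
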